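# Testing Prognostic Balance in Randomized Experiments: Exact p-Values and Optimal Power with a Learned Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the outcomes of an experiment be used to check its randomization when the treatment effects are unknown? A natural check learns a prognostic score from the outcomes and compares it across arms. But the score then depends on the assignment being checked, and normal and permutation p-values can both be invalid, even with out-of-sample prediction. We construct a p-value that is valid in every finite population, for every bounded learner and every schedule of potential outcomes. Under stability conditions that do not require the score to converge, it agrees asymptotically with the correctly studentized normal p-value. We then find the largest local power that any valid test can have against selection on an unknown Gaussian prognostic score. This power is determined by how well each unit's score can be predicted from all the other units, and our test attains it. Tests that ignore outcomes have no power beyond their level in this setting, and tests based on one data split or one ordering of the units can fall strictly short.

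## 1 Introduction

A researcher fits a prognostic score to the data from an experiment and finds that it is higher in the treatment arm. Is the difference larger than randomization would produce? If the assignment did favor units with better prognoses, how often could any test detect it? For a score fixed in advance, the design supplies the reference distribution. For a score learned in the same experiment, it does not: another assignment would have revealed other outcomes and produced another score.

These questions arise from Fu and Green (2026). They show that the error of the difference in means equals the treatment–control imbalance in $M_i=(1-p)Y_i(1)+pY_i(0)$, where $p$ is the treated fraction. They accordingly propose that balance tables report the standardized imbalance of a prediction of $M_i$, which may be cross-fitted, with an optional p-value. They leave its reference distribution unspecified. Their Proposition A.1 indicates the difficulty. The randomization mean of a statistic can be recovered from one experiment only if it is the same for all schedules of potential outcomes, and this applies equally to tail probabilities.

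We show that a valid p-value does not require recovering that distribution. Our procedure deletes treated–control pairs one at a time, favoring pairs that support the imbalance in some runs and pairs that oppose it in others. Simple weights undo this selection exactly, whatever the missing outcomes are. We obtain three results.

1. The p-value is *exact*, meaning that its rejection probability never exceeds the nominal level (Theorem 1).
2. It differs by $o_P(1)$ from a properly studentized normal p-value (Theorem 2). This includes linear smoothers with arbitrarily many covariates and heterogeneous effects, where the fitted score need not converge.
3. In a Gaussian model of selection, no other exact test has greater limiting power (Theorem 3).

Section 2 reviews existing tests. Section 3 constructs the p-value, and Section 4 verifies its large-sample conditions. Section 5 studies power. Proofs appear in the Supplementary Information.

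## 2 Approaches to Testing Covariate Balance

**Outcome-Free Tests.** Any statistic of the assignment and covariates has a known randomization distribution (Hansen and Bowers, 2008; Gagnon-Bartsch and Shem-Tov, 2019). Such a test is exact, but it cannot learn which of many covariate directions predicts the outcome.

**Outcome-Informed Tests.** Building on the prognostic score of Hansen (2008), Bicalho, Bouyamourn and Dunning (2022) weight covariate differences by coefficients from an outcome regression. Theirs is the closest earlier treatment of our testing problem. More generally, dependence between folds can invalidate the usual normal approximation for a cross-fitted statistic. Guo and Shah (2025) and Fava (2026) give corrections with asymptotic guarantees.

**Splitting and Betting.** One can obtain exactness by testing on a holdout sample (Cox, 1975), or by betting on each assignment using earlier units (see Ramdas and Wang, 2024). Standard exact combinations of several splits are conservative (DiCiccio, DiCiccio and Romano, 2020). Two recent preprints develop leave-one-out bets and averaging over orderings (arXiv:2612.40567) and bets on ordered cross-validation folds (arXiv:2612.42377). For a bounded mean, Romano and Wolf (2000) showed that exactness is compatible with asymptotic efficiency.

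**Summary.** To our knowledge, earlier work provides neither the optimal power of a balance test under unrestricted treatment effects nor an exact test that attains it. Several of our ingredients are borrowed. Leave-out adjustment appears in Wu and Gagnon-Bartsch (2018), and its leave-pair-out form in Spiess (2025). Our weights estimate an average of bets over orderings by sequential importance sampling (compare Neal, 2001; Harrison, 2012). The last step draws from a fuzzy p-value, as in Geyer and Meeden (2005).

## 3 An Exact Test of Prognostic Imbalance

There are $N$ units with fixed covariates and fixed potential outcomes $Y_i(0),Y_i(1)$. We observe $Z_i\in\{0,1\}$ and $Y_i=Y_i(Z_i)$. The null hypothesis is that $Z$ is uniform over assignments with $N_1$ treated and $N_0$ control units. It places no restriction on the potential outcomes.

Write $p=N_1/N$ and $q=1-p$. In asymptotic statements, $p$ converges to a limit in $(0,1)$. For a vector $a$, let $\Delta_Z(a)$ be its treated mean minus its control mean, and let $S_a^2$ be its variance with divisor $N-1$. Fu and Green report
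$$D(\hat g)=\sqrt{Npq}\,\Delta_Z(\hat g)/S_{\hat g}.$$

**Example 1 (Invalid normal and permutation p-values).** Let a categorical covariate divide the units into twins, with $p=1/2$ and $Y_i(z)=z$. Pooled least squares, fitted without unit $i$, predicts $i$ by its twin's outcome. If $A$ twin pairs are split between arms, then $D(\hat g)=\sqrt{N-1}\,(1-4A/N)$.

The cross-match count $A$ is asymptotically normal with mean $N/4+O(1)$ and variance asymptotic to $N/8$ (Rosenbaum, 2005). Hence $D(\hat g)\Rightarrow\mathcal N(0,2)$, and a two-sided 5% test rejects with limiting probability 16.6%. Permuting treatment labels and refitting gives the same error rate, because holding the outcomes fixed also holds this score fixed.

### 3.1 Leave-Pair-Out Imbalance

For a set of units $I$, let $O_I$ record $I$ and its assignments and observed outcomes. A *learner* gives predictions $\hat g_i(I)\in[-1/4,1/4]$ for $i\notin I$. It may use $O_I$, all covariates and an independent random seed, on which we condition. Any algorithm can be put in this form by prespecified rescaling and truncation.

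Let $\langle\cdot\rangle_I$ denote the average over pairs $(i,j)$ in $I$ with $i$ treated and $j$ a control. Write $I-ij$ for $I\setminus\{i,j\}$.

**Definition 1 (Imbalance and its variance estimate).**
$$
\begin{aligned}
d_{ij}(I)&=\hat g_i(I-ij)-\hat g_j(I-ij), &\Delta(I)&=\langle d\rangle_I,\\
\xi_{ij}(I)&=\Delta(I)-\Delta(I-ij), &V(I)&=\langle d\,\xi\rangle_I .
\end{aligned}
$$
Without an argument, $\Delta$ and $V$ refer to the full sample.

For a fixed score $g$, we have $\Delta=\Delta_Z(g)$, and $V$ is Neyman's variance estimator applied to $g$. For a learned score, $V$ also accounts for each pair's effect on the other predictions.

Let $J_0$ be the full sample, and obtain $J_t$ by deleting a uniformly chosen treated–control pair from $J_{t-1}$.

**Proposition 1 (Exact moments).** *Under the null, for $t\le\min(N_0,N_1)-2$ and every function $h$,*
$$\mathbb E\big\langle d_{ij}(J_t)\,h(O_{J_t-ij})\big\rangle_{J_t}=0.\tag{1}$$
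*In particular, $\mathbb E\Delta(J_t)=0$ and $\mathbb EV(J_t)=\mathbb E\Delta(J_t)^2$.*

### 3.2 The Deletion p-Value

Fix an integer $m\le\min(N_0,N_1)-2$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\bar\Phi=1-\Phi$. For a subset of $(0,1)$, $|\cdot|$ denotes Lebesgue measure.

**Step 1: Delete pairs.** Make one run for each $k=-m,\dots,m$, starting from the full sample $I_0$. Set $c_t=\operatorname{sign}(k)$ for $t\le|k|$, and $c_t=0$ afterwards. At step $t=1,\dots,m$, delete the pair $(i,j)$ with probability proportional to $1+c_td_{ij}(I_{t-1})$, leaving $I_t$. Record
$$W_t=\prod_{u=1}^t\{1+c_u\Delta(I_{u-1})\}.$$
Call the final set $I^k$ and the final weight $W^k$.

**Step 2: Reconstruct the p-value from the remaining units.** Define
$$x_k(I)=\frac{\Delta(I)}{\sqrt{V(I)}}+k\sqrt{V(I)},\qquad A_k(I)=\big(\bar\Phi(x_{k+1}(I)),\ \bar\Phi(x_k(I))\big],$$
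with $A_k(I)$ empty if $V(I)\le0$. Put $\pi_k=W^k|A_k(I^k)|$ and $\Pi=\sum_k\pi_k$.

**Step 3: Draw.** Select run $k$ with probability $\pi_k/\max(1,\Pi)$, and draw $\widehat P$ uniformly from $A_k(I^k)$. If no run is selected, set $\widehat P=1$.

**Theorem 1 (Finite-sample validity).** *For every learner and every schedule of potential outcomes, complete randomization implies*
$$\Pr(\widehat P\in\mathcal B)\le|\mathcal B|\quad\text{for every Borel set }\mathcal B\subset(0,1).$$

Thus $\widehat P$ is an exact one-sided p-value. An exact two-sided p-value is $2\min(\widehat P,1-\widehat P)$ when $\widehat P<1$, and $1$ otherwise.

Each deletion with $c_t=1$ lowers the imbalance by about $V$, so $x_k(I^k)$ estimates the original statistic $\Delta/\sqrt V$. The accuracy of this estimate affects only power. Validity rests on (1) and on the fact that, for a given $I$, the intervals $A_k(I)$ are disjoint.

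### 3.3 Agreement with the Normal Approximation

Consider a sequence of finite populations and learners, and let $s^2=\mathbb E\Delta^2$ under the null.

**Assumption 1 (Stability under random deletion).** We have $s\to0$ and $ms\to\infty$. Uniformly over $0\le t\le m$:

1. $\mathbb E|V(J_t)-s^2|=o(s^2)$.
2. $m\,\mathbb E|\langle\xi\rangle_{J_t}|=o(s)$ and $m\,\mathbb E\langle\xi^2\rangle_{J_t}=o(s^2)$.

The first condition says that the variance estimate is consistent. The second says that discarding $m$ random pairs barely moves the imbalance. Both concern uniform deletions only.

**Theorem 2 (No asymptotic cost of exactness).** *Under the null and Assumption 1, $\Delta/\sqrt V\Rightarrow\mathcal N(0,1)$ and*
$$\widehat P-\bar\Phi(\Delta/\sqrt V)\to0\quad\text{in probability}.$$
*The latter convergence also holds under every contiguous sequence of alternatives.*

In particular, the dependence of $\widehat P$ on the auxiliary randomization vanishes.

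## 4 Learning the Score

We verify Assumption 1 for two classes of learners, taking $m=\lceil N^{2/3}\rceil$.

### 4.1 Repeated Sample Splitting

Fix $\kappa\in(0,1)$. A training set $T$ contains $\lfloor\kappa N_1\rfloor$ treated units and $\lfloor\kappa N_0\rfloor$ controls. Given any learner $b$, let $\hat g_i(I)$ be the average of $b_i(T)$ over training sets $T\subset I$. Then $\Delta$ is the holdout imbalance averaged over all splits.

**Proposition 2 (Arbitrary base learner).**

*(a) If $\liminf Ns^2>0$, every part of Assumption 1 other than condition 1 holds automatically.*

*(b) Suppose there are fixed scores $g^*\in[-1/4,1/4]^N$ with $\liminf S_{g^*}^2>0$ such that, for a uniformly chosen training set,*
$$\mathbb E\Big[\frac1{N-|T|}\sum_{i\notin T}\{b_i(T)-g_i^*\}^2\Big]\to0.$$
*Then Assumption 1 holds, and $\Delta/\sqrt V=D(g^*)+o_P(1)$.*

Part (a) is in the spirit of the stability of bagging (Soloff, Barber and Willett, 2024). Part (b) covers the convergent scores that Fu and Green assume for inference.

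### 4.2 Linear Smoothers

Let $H$ be an $N\times N$ matrix with zero diagonal, determined by the covariates. Let $R_i$ be a specified function of $(Z_i,Y_i)$, with vectors of potential values $R(0)$ and $R(1)$. With $\ell=\log N$, set
$$\hat g_i(I)=\ell^{-3}\sum_{l\in I}H_{il}R_l,\quad\text{truncated to }[-1/4,1/4].\tag{2}$$
For example, $H$ may hold the leave-one-out weights of a ridge or kernel regression.

**Proposition 3 (Scores that need not converge).** *Suppose that the operator norm $\|H\|$ is bounded, that the entries of $R(z)$ and $HR(z)$ are uniformly $O(\ell)$ for $z=0,1$, and that $\liminf N\ell^6s^2>0$. Then Assumption 1 holds for (2).*

There is no condition on the number of covariates. The factor $\ell^6$ only undoes the rescaling in (2).

## 5 Prognosticity and Power

We now let assignment depend weakly on an unknown prognostic score. Let $G$ be a positive semidefinite matrix determined by the covariates, with $\max_iG_{ii}=O(1)$ and $\|G\|=o(N)$. Fix $\sigma>0$, $\tau\in\mathbb R$ and $\theta\ge0$. Draw $f\sim\mathcal N(0,G)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_N)$ independently, and set
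$$Y_i(z)=f_i+\tau z+\varepsilon_i,\qquad \Pr(Z=z\mid f,\varepsilon)\propto\exp\big(\theta z^{\mathsf T}f/\sqrt N\big)$$
on assignments with $N_1$ treated units. Call this law $Q_\theta$.

Up to a constant, $f$ is the systematic part of $M$. A linear score with $K$ independent $\mathcal N(0,1/K)$ coefficients has $G=XX^{\mathsf T}/K$. The condition $\|G\|=o(N)$ says that no single direction is known in advance to carry a fixed share of the score.

Put $R=Y-\tau Z$. With moments taken under $Q_0$, suppose the limits
$$
\rho_{\rm loo}^2=\lim\frac1N\sum_i\operatorname{Var}\mathbb E(f_i\mid R_j,\,j\ne i),\qquad
\rho_{\rm seq}^2=\lim\frac1N\sum_i\operatorname{Var}\mathbb E(f_i\mid R_j,\,j<i)
$$
exist, with $\rho_{\rm loo}>0$.

Call a test *sequential* if it keeps its level even when each $Y_j$ is an arbitrary fixed function of $Z_1,\dots,Z_j$. A test that bets on each assignment using earlier units has this property. So does a permutation test on a prespecified holdout, with the training units listed first.

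**Theorem 3 (Optimal power).** *Fix $\alpha\in(0,1)$, and let $z_\alpha=\bar\Phi^{-1}(\alpha)$.*

*(a) Any sequence of tests with level $\alpha$ for all schedules of potential outcomes has power under $Q_\theta$ at most*
$$\Phi\big(\theta\sqrt{pq}\,\rho_{\rm loo}-z_\alpha\big)+o(1).\tag{3}$$

*(b) The exact test that rejects when $\widehat P\le\alpha$ attains (3) for every $\theta$, using the learner (2) with $(HR)_i=\mathbb E(f_i\mid R_j,\,j\ne i)$ and $m=\lceil N^{2/3}\rceil$. If the constant vector is an eigenvector of $G$, as it is for centered covariates, the bound can be attained without knowing $\tau$.*

*(c) For sequential tests, (3) holds with $\rho_{\rm seq}$ in place of $\rho_{\rm loo}$. Tests that ignore outcomes have power at most $\alpha+o(1)$.*

The proof explains why a unit's own outcome cannot help. The additional evidence it appears to give about selection is reproduced, under perfect randomization, by adding $\theta\operatorname{Var}(f_i\mid R_j,\,j\ne i)/\sqrt N$ to that unit's treatment effect.

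**Example 2 (The cost of one ordering).** Let twins share a standard normal score, independently across pairs. Then $\rho_{\rm loo}^2=1/(1+\sigma^2)$. In any ordering, only the second twin can be predicted, so $\rho_{\rm seq}^2=\rho_{\rm loo}^2/2$. At one-sided level 5%, choose $\theta$ so that the deletion test has limiting power 80%. Every sequential test then has limiting power below 55%, and every outcome-free test has limiting power at most 5%.

## 6 Discussion

**Balance Tables.** For a score learned within the experiment, $\Delta/\sqrt V$ is a safer standardized imbalance than $D(\hat g)$, and $\widehat P$ supplies a finite-sample guarantee. The learner and $m$ must be specified in advance. The optimal learner uses $G$ and $\sigma$ as a working model. Misspecifying them can reduce power but cannot affect validity.

**Limitations.** Our power results are asymptotic, and the optimality result concerns the model of Section 5. We have not studied power numerically. In a small experiment, $m$ deletions may move the imbalance too little, making the test conservative. A direct implementation makes $O(mN^4)$ calls to the learner, and the average over all splits in Section 4.1 is an idealization. Substituting a cheaper learner preserves Theorem 1.

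## 7 Conclusion

An experiment's outcomes can be used to test its randomization with exact error control and no assumption about treatment effects. Under the conditions above, this guarantee costs no asymptotic power. For detecting selection on a Gaussian prognostic score, the relevant measure of prognosticity is leave-one-out predictability, and the deletion test uses all of it.

# Supplementary Information

## A Proofs

Write $\widetilde Z=Z-p\mathbf 1$. We use three standard facts.

**(F1)** For a simple random sample $S$ and a fixed vector $a$, the sum $\sum_{l\in S}a_l$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\|a\|^2)$. This is Hoeffding's inequality, which applies because the sampling indicators are negatively associated (Joag-Dev and Proschan, 1983).

**(F2)** Let $F$ be a function of a uniformly random arrangement of $N$ labels. Let $F'$ be its value after the labels at two uniformly chosen distinct positions are swapped. Then $\operatorname{Var}F\le\frac{N-1}4\mathbb E(F'-F)^2$. This is the spectral gap of random transpositions (Diaconis and Shahshahani, 1981).

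**(F3)** If $\max_i|a_i-\bar a|=o(\sqrt N S_a)$, then $\widetilde Z^{\mathsf T}a/(\sqrt{Npq}\,S_a)\Rightarrow\mathcal N(0,1)$ under complete randomization (Li and Ding, 2017, Theorem 1).

### A.1 Proof of Proposition 1

Given the set $J_t$, its assignment is completely randomized. Condition also on the unordered pair deleted next and on $O_{J_{t+1}}$. Either member of the pair is equally likely to be the treated one. Reversing their roles changes the sign of $d_{ij}$ and leaves $h$ unchanged. This proves (1). The moment identities follow by taking $h=1$ and $h(O_I)=\Delta(I)$. ∎

### A.2 Proof of Theorem 1

We first show that, in every run and for every function $h$,
$$\mathbb E\{W_t\,h(O_{I_t})\}=\mathbb E\,h(O_{J_t}).\tag{4}$$
This is clear for $t=0$. The new factor in $W_t$ cancels the normalizing constant of the deletion probabilities. Hence the conditional mean of $W_th(O_{I_t})$, given the data and earlier deletions, is $W_{t-1}h^*(O_{I_{t-1}})$, where
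$$h^*(O_I)=\big\langle(1+c_td_{ij})\,h(O_{I-ij})\big\rangle_I.$$
By induction its expectation is $\mathbb Eh^*(O_{J_{t-1}})$, which equals $\mathbb Eh(O_{J_t})$ by (1).

Now apply (4) to each run:
$$\Pr(\widehat P\in\mathcal B)\le\sum_k\mathbb E\big\{W^k|A_k(I^k)\cap\mathcal B|\big\}=\mathbb E\sum_k|A_k(J_m)\cap\mathcal B|\le|\mathcal B|.$$
The last step uses disjointness of the intervals. The same calculation gives $\mathbb E\Pi\le1$. ∎

### A.3 Proof of Theorem 2

Let $U=\Delta/s$, so that $\mathbb EU^2=1$. Fix $L\ge1$ and consider a run with $|k|s\le2L$. Since $ms\to\infty$, all these runs are available for large $N$. The estimates below are uniform over such $k$.

*Comparison with uniform deletion.* Let $\zeta$ be the first $t$ with $|\Delta(I_t)|>4Ls$, or $\infty$ if there is none. For large $N$ and $t\le\zeta$,
$$W_t\ge(1-4Ls)^{|k|}\ge e^{-16L^2}.$$
Thus (4) gives, for $h\ge0$,
$$\mathbb E\{h(O_{I_t})\mathbf 1(t\le\zeta)\}\le e^{16L^2}\,\mathbb Eh(O_{J_t}).\tag{5}$$

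*The path of the imbalance.* Write $I=I_{t-1}$. The increment $\Delta(I_t)-\Delta(I)$ has conditional mean
$$-\frac{\langle\xi\rangle_I+c_tV(I)}{1+c_t\Delta(I)}.$$
Its conditional second moment is at most $3\langle\xi^2\rangle_I$, because $|d_{ij}|\le1/2$. For $t\le\zeta$, the conditional mean differs from $-c_ts^2$ by at most
$$2|\langle\xi\rangle_I|+2|c_t|\{|V(I)-s^2|+4Ls^3\}.$$
At most $2L/s$ of the $c_t$ are nonzero. By (5) and Assumption 1, these errors have expected sum $o(s)$, and the conditional second moments have expected sum $o(s^2)$. Doob's inequality yields
$$\max_{t\le m\wedge\zeta}\big|\Delta(I_t)-\Delta+s^2(c_1+\dots+c_t)\big|=o_P(s).\tag{6}$$

Work on the event $|U|\le L$. There, (6) bounds $|\Delta(I_{m\wedge\zeta})|$ by $3Ls+o_P(s)$, so $\zeta>m$ except with probability $o(1)$. By (5), (6) and Assumption 1,
$$V(I^k)=s^2\{1+o_P(1)\},\qquad \Delta(I^k)=s(U-ks)+o_P(s),$$
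$$\log W^k=\sum_{t\le|k|}c_t\Delta(I_{t-1})+O_P(s)=ksU-\tfrac12(ks)^2+o_P(1).$$
It follows that $x_k(I^k)=U+o_P(1)$ and $x_{k+1}(I^k)-x_k(I^k)=s\{1+o_P(1)\}$. Therefore
$$\pi_k=s\,\phi(U-ks)\{1+o_P(1)\}.\tag{7}$$

*Summing the runs.* Fix $\delta>0$. Let $\Pi'$ be the total mass of runs whose intervals lie within $\delta$ of $\bar\Phi(U)$. By uniformity and Markov's inequality, the preceding approximations hold to any fixed tolerance for all but $o_P(1/s)$ of the runs with $|k|s\le2L$. Summing (7) over those runs gives, on $|U|\le L$,
$$\Pi'\ge\int_{-2L}^{2L}\phi(U-\lambda)\,d\lambda-o_P(1)\ge1-2\bar\Phi(L)-o_P(1).$$
Since $L$ is arbitrary and $\Pr(|U|>L)\le L^{-2}$, we have $\Pi'\ge1-o_P(1)$. But $\Pi'\le\Pi$ and $\mathbb E\Pi\le1$, so both tend to one in probability. Hence $\widehat P-\bar\Phi(U)\to0$ in probability, and $\Pr(\widehat P=1)\to0$.

Theorem 1 now forces the law of $\widehat P$ to converge to the uniform law. Thus $U\Rightarrow\mathcal N(0,1)$. Because $V/s^2\to1$, we may replace $U$ by $\Delta/\sqrt V$. Finally, the auxiliary randomization has the same conditional law given the data under any alternative, so contiguity preserves the convergence in probability. ∎

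### A.4 Proof of Proposition 2

*Part (a).* The statistic $\Delta(I)$ averages $b_i(T)-b_j(T)$ over all triples $(T,i,j)$ in $I$ with $i,j\notin T$. Every triple is equally likely to survive a uniform deletion. Hence $\Delta(J_t)$ is a martingale given the data, and $\langle\xi\rangle_{J_t}=0$.

Put $\beta^2=\mathbb E\{(N-|T|)^{-1}\sum_{i\notin T}b_i(T)^2\}$ and $r=\lfloor(1-\kappa)\min(N_0,N_1)/2\rfloor$. Draw $T$ uniformly within $J_t$. Given $O_T$ and $J_t$, the assignment on $J_t\setminus T$ is completely randomized. For $t\le m+r$, both of its arms have size of order $N$. Jensen's inequality and the variance formula for a difference in means therefore give
$$\mathbb E\Delta(J_t)^2\le C\beta^2/N,\qquad \mathbb E\langle d^2\rangle_{J_t}\le4\beta^2.\tag{8}$$

Fix $t\le m$ and condition on $O_{J_t}$, with arm sizes $n_1,n_0$. Let $\omega=\langle\xi^2\rangle_{J_t}$, and let $\Xi$ be the sum of $\xi_{ij}(J_t)$ over the next $r$ deleted pairs. These pairs are exchangeable, so the martingale property gives
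$$\mathbb E\{\Xi\,\Delta(J_{t+r})\mid O_{J_t}\}=-r\omega.$$
Since the $\xi_{ij}$ sum to zero,
$$\sum_{i\ne i',\,j\ne j'}\xi_{ij}\xi_{i'j'}=\sum_{i,j}\xi_{ij}^2-\sum_i\Big(\sum_j\xi_{ij}\Big)^2-\sum_j\Big(\sum_i\xi_{ij}\Big)^2\le n_1n_0\,\omega.$$
Consequently, for large $N$,
$$\mathbb E(\Xi^2\mid O_{J_t})\le r\omega+\frac{r^2\omega}{(n_1-1)(n_0-1)}\le2r\omega.$$
Conditional Cauchy–Schwarz and (8) now yield
$$\mathbb E\langle\xi^2\rangle_{J_t}\le\frac2r\,\mathbb E\Delta(J_{t+r})^2\le C\beta^2/N^2.\tag{9}$$
By (8) and the hypothesis, $s$ has order $N^{-1/2}$. This proves (a).

*Part (b).* Both $d$ and $\xi$ are linear in the base learner, and (8)–(9) did not use its range. Apply them to $b$, $g^*$ and $b-g^*$. If $V^*$ is the variance estimate for $g^*$, Cauchy–Schwarz gives, uniformly in $t\le m$,
$$\mathbb E|V(J_t)-V^*(J_t)|=o(1/N),\qquad \mathbb E\{\Delta-\Delta_Z(g^*)\}^2=o(1/N).$$
Here $V^*(J_t)$ is the sum of the two within-arm sample variances of $g^*$, each divided by its arm size. Since $g^*$ is bounded, $NV^*(J_t)-S_{g^*}^2/(pq)\to0$ in $L^1$, uniformly in $t$. Together with $s^2=\mathbb EV$ and part (a), this proves (b). ∎

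### A.5 Proof of Proposition 3

We drop the factor $\ell^{-3}$, so that $s^2\ge c/N$. The notation $\widetilde O$ hides powers of $\log N$, and $\circ$ is the entrywise product.

Fix $t\le m$. Each unit is labeled as retained treated, retained control or deleted, and these labels are uniformly arranged. Let $u$ and $v$ be the indicators of the first two labels, divided by their counts $n_1$ and $n_0$. Set $R_l=0$ for deleted units, and define
$$\mu=HR,\qquad \eta=H^{\mathsf T}(u-v),\qquad \bar\mu_1=u^{\mathsf T}\mu,\qquad\bar\mu_0=v^{\mathsf T}\mu.$$
Then $\|\mu\|=\widetilde O(\sqrt N)$ and $\|\eta\|=O(N^{-1/2})$.

*Truncation.* Each $\mu_i$ has mean $O(\ell)$. By (F1), $\max_i|\mu_i|\le\ell^3/8$ except with probability $O(Ne^{-c\ell^4})$. Every prediction entering $\Delta(J_t)$, $\xi(J_t)$ or $V(J_t)$ differs from the corresponding $\mu_i$ by $O(\ell)$. All quantities are bounded by powers of $N$. Thus truncation changes their moments by less than any power of $1/N$, and we omit it.

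*Condition 2.* Put $e_{ij}=H_{ij}R_j-H_{ji}R_i$, so that $d_{ij}=\mu_i-\mu_j-e_{ij}$. The bound on $\|H\|$ gives $\langle e^2\rangle=\widetilde O(1/N)$ and
$$\langle e\rangle=u^{\mathsf T}H(v\circ R)-v^{\mathsf T}H(u\circ R)=\widetilde O(1/N).$$
Hence
$$\Delta(J_t)=(u-v)^{\mathsf T}HR+\widetilde O(1/N).\tag{10}$$
The row and column sums of $|e_{ij}|$ are $\widetilde O(\sqrt N)$, so deleting a pair changes $\langle e\rangle$ by $\widetilde O(N^{-3/2})$. Expanding the change in $(u-v)^{\mathsf T}HR$ gives
$$\xi_{ij}=\frac{\mu_i-\bar\mu_1}{n_1-1}-\frac{\mu_j-\bar\mu_0}{n_0-1}+\eta_iR_i+\eta_jR_j+\widetilde O(N^{-1})\big(|H_{ij}|+|H_{ji}|+N^{-1/2}\big).\tag{11}$$
The last term has root mean square $\widetilde O(N^{-3/2})$ over pairs. Therefore $\langle d^2\rangle=\widetilde O(1)$ and $\langle\xi^2\rangle=\widetilde O(N^{-2})$. By Proposition 1,
$$\mathbb E\Delta(J_t)^2=\mathbb EV(J_t)=\widetilde O(1/N).\tag{12}$$
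For the untruncated learner, (10) and (12) require only the bounds on $\|H\|$ and the responses.

Averaging (11) gives
$$\langle\xi\rangle=(u-v)^{\mathsf T}H\{(u+v)\circ R\}+\widetilde O(N^{-3/2}).$$
Apply (10) and (12) to the responses $N(u+v)\circ R$. They show that $\langle\xi\rangle$ has $L^2$ norm $\widetilde O(N^{-3/2})$. Condition 2 follows.

Splitting $\Delta(J_t)-\Delta$ into its conditional means and a martingale bounds its $L^2$ norm by $\widetilde O(mN^{-3/2}+\sqrt m/N)=o(s)$. Hence $\mathbb EV(J_t)=s^2\{1+o(1)\}$, uniformly in $t$.

*Condition 1.* It remains to show concentration. By (11),
$$
\begin{aligned}
V(J_t)={}&\frac{u^{\mathsf T}(\mu\circ\mu)-\bar\mu_1^2}{n_1-1}+\frac{v^{\mathsf T}(\mu\circ\mu)-\bar\mu_0^2}{n_0-1}\\
&+\sum_l\{u_l(\mu_l-\bar\mu_0)+v_l(\bar\mu_1-\mu_l)\}\eta_lR_l+\widetilde O(N^{-3/2}).
\end{aligned}
$$
Up to $\widetilde O(N^{-1/2})$, $NV(J_t)$ is thus a quadratic polynomial with bounded coefficients in a fixed number of statistics
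$$\Lambda=\frac1N\sum_lw_l\,b_l\,(H'w')_l.$$
Here $b\in\{\mathbf 1,\mu\}$ and $H'\in\{H,H^{\mathsf T}\}$, while $w_l,w_l'=\widetilde O(1)$ depend only on $l$ and its label. Each $\Lambda$ is $\widetilde O(1)$.

Swap the labels of two random units, and update $b$, then $w$, then $w'$. The three changes in $N\Lambda$ are bounded by $\widetilde O(1)$ times the absolute entries, at the swapped positions, of the following vectors:

- the old $H^{\mathsf T}(w\circ H'w')$;
- the old $H'w'$, using the bound on $\max_i|\mu_i|$ outside its negligible exceptional event;
- the new $H'^{\mathsf T}(w\circ b)$.

Each vector has norm $\widetilde O(\sqrt N)$. The old and new labelings are each independent of the swapped positions. Thus the change in $N\Lambda$ has mean square $\widetilde O(1)$, and (F2) gives $\operatorname{Var}\Lambda=\widetilde O(1/N)$. It follows that $\operatorname{Var}\{NV(J_t)\}=\widetilde O(1/N)$, which proves condition 1.

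Restoring the factor $\ell^{-3}$ leaves both conditions unchanged, and gives $s\to0$ and $ms\ge cN^{1/6}\ell^{-3}\to\infty$. ∎

### A.6 Proof of Theorem 3

*Quadratic forms.* Under complete randomization, if $\|\Gamma\|_F=o(N)$, then
$$N^{-1}\widetilde Z^{\mathsf T}\Gamma\widetilde Z-pq\,N^{-1}\operatorname{tr}\Gamma\to0\quad\text{in probability}.\tag{13}$$
To see this, take $\Gamma$ symmetric. The mean follows from $\mathbb E\widetilde Z\widetilde Z^{\mathsf T}=\frac{Npq}{N-1}(I_N-\mathbf 1\mathbf 1^{\mathsf T}/N)$. Swapping units $i,j$ changes the form by at most
$$2|(\Gamma\widetilde Z)_i|+2|(\Gamma\widetilde Z)_j|+|\Gamma_{ii}|+|\Gamma_{jj}|+2|\Gamma_{ij}|.$$
This has mean square $O(\|\Gamma\|_F^2/N)$, so (F2) proves (13). In particular, (13) applies to positive semidefinite matrices with trace $O(N)$ and operator norm $o(N)$.

*An equivalent alternative.* Define $Q_\theta'$ by drawing $Z$ completely at random and then drawing $f\mid Z\sim\mathcal N(\theta G\widetilde Z/\sqrt N,G)$, with $\varepsilon$ as before. The log densities of $Q_\theta$ and $Q_\theta'$ relative to $Q_0$ are, respectively,
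$$\frac{\theta\widetilde Z^{\mathsf T}f}{\sqrt N}-\psi(f)\qquad\text{and}\qquad\frac{\theta\widetilde Z^{\mathsf T}f}{\sqrt N}-\frac{\theta^2\widetilde Z^{\mathsf T}G\widetilde Z}{2N},$$
where $\psi(f)=\log\mathbb E_Z\exp(\theta\widetilde Z^{\mathsf T}f/\sqrt N)$.

Under $Q_0$, we have $S_f^2=\operatorname{tr}G/N+o_P(1)$ and $\max_i|f_i|=O_P(\sqrt{\log N})$. Also $\liminf\operatorname{tr}G/N\ge\rho_{\rm loo}^2>0$. Fact (F3), with uniform integrability supplied by (F1), gives
$$\psi(f)=\theta^2pq\operatorname{tr}G/(2N)+o_P(1).$$
By (13), the ratio of the two densities tends to one in $Q_0$-probability.

Given $Z$, the law $Q_\theta'$ is a Gaussian shift of $Q_0$ of size $O_P(1)$, so it is contiguous to $Q_0$. The ratio therefore tends to one under $Q_\theta'$ as well, and the total variation distance between $Q_\theta$ and $Q_\theta'$ tends to zero. We may work under $Q'_\theta$, where
$$R\mid Z\sim\mathcal N(\theta G\widetilde Z/\sqrt N,\Sigma),\qquad\Sigma=G+\sigma^2I_N.$$
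In particular, $Z$ is uniform, which proves the claim about outcome-free tests.

*Upper bounds.* Let $\mu=HR$ be the vector of leave-one-out predictions or of sequential predictions under $Q_0$, and let $\rho$ be the corresponding constant. The matrix $H\Sigma H^{\mathsf T}=\operatorname{Cov}(\mu)$ has trace $N\rho^2+o(N)$. Its operator norm is $o(N)$ in both cases:

- For leave-one-out prediction, $H=I_N-\operatorname{diag}(\Sigma^{-1})^{-1}\Sigma^{-1}$, so $\|H\|\le1+\max_i\Sigma_{ii}/\sigma^2$.
- For sequential prediction, $R-\mu$ has independent coordinates with bounded variances, so $\|\operatorname{Cov}(\mu)\|\le2\|\Sigma\|+O(1)$.

Put $B=G-\Sigma H^{\mathsf T}$. Its entry $B_{ji}=\operatorname{Cov}(R_j,f_i-\mu_i)$ vanishes whenever $R_j$ is used to predict $f_i$. Construct a law $Q^*$ by drawing $Z$ completely at random and setting
$$Y=\tau Z+R^0+\theta B\widetilde Z/\sqrt N,\qquad R^0\sim\mathcal N(0,\Sigma)\text{ independent of }Z.$$
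In the leave-one-out case, $B$ is diagonal, so $Q^*$ is a mixture of null distributions with fixed potential outcomes. In the sequential case, given $R^0$, each $Y_j$ depends only on $Z_1,\dots,Z_j$. Thus the tests in question have level $\alpha$ under $Q^*$.

Given $Z$, the laws $Q^*$ and $Q_\theta'$ are Gaussian with the same covariance. By (13), their squared Mahalanobis distance is
$$\theta^2\widetilde Z^{\mathsf T}H\Sigma H^{\mathsf T}\widetilde Z/N=\theta^2pq\rho^2+o_P(1).$$
The Neyman–Pearson lemma now gives (a) and the sequential bound in (c).

*Attainment.* Take the leave-one-out matrix $H$. Under $Q_0$, the entries of $R$ and $HR$ are $O(\log N)$ with probability tending to one, and $S_\mu^2\to\rho^2$ in probability. Conditional on such outcomes, (10) gives $N\ell^6s^2=\rho^2/(pq)+o(1)$. Proposition 3 and Theorem 2 therefore imply
$$\widehat P-\bar\Phi(U)\to0,\qquad U=\frac{\widetilde Z^{\mathsf T}HR}{\rho\sqrt{Npq}},$$
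in probability under $Q_0$, and hence under $Q_\theta'$.

Under $Q_\theta'$ and given $Z$, the statistic $U$ is normal with mean and variance
$$\frac{\theta\widetilde Z^{\mathsf T}HG\widetilde Z}{N\rho\sqrt{pq}}\qquad\text{and}\qquad\frac{\widetilde Z^{\mathsf T}H\Sigma H^{\mathsf T}\widetilde Z}{Npq\rho^2}.$$
We have $\|HG\|_F=o(N)$ and $\operatorname{tr}(HG)=\sum_i\operatorname{Cov}(\mu_i,f_i)=\sum_i\operatorname{Var}\mu_i$. By (13), the mean is $\theta\sqrt{pq}\,\rho+o_P(1)$ and the variance is $1+o_P(1)$. This gives the power in (3).

*Unknown $\tau$.* We use Le Cam's discretization device. When training on $I$, replace $\tau$ by the difference in means within $I$, rounded to a grid of mesh $N^{-1/4}$. The grid has one uniformly random offset, common to all fits. This is a permitted learner, so Theorem 1 applies.

Every training set omits at most $m+2$ units from each arm. Under $Q_0$, with probability tending to one, all their differences in means lie within $N^{-1/3}\log^2N$ of $\tau$ and round to the same grid point $\tau'$ as $\tau$. The procedure then coincides with the one using the responses $R+(\tau-\tau')Z$.

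If $\mathbf 1$ is an eigenvector of $G$, the formula for $H$ shows that $H\mathbf 1$ has bounded entries. By (12), the added responses change $\ell^3\Delta$ by $\widetilde O(N^{-3/4})$ in $L^2$. Thus Proposition 3 still applies, conditional on the offset, and the attainment argument holds with the same $U$. ∎
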